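# Nondegenerate Affine Programs over Ordered Division Rings: Universality and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Duality and the Simplex Algorithm hold for finite affine programs over every ordered division ring, and the signs in the Tucker tableaux of such a program form an oriented matroid. We ask which sign patterns arise from nondegenerate programs. Over ordered fields, the answer does not depend on the field and can be found by an algorithm. Without commutativity, both statements fail, already for programs in two variables.

We encode any finite system of strict polynomial inequalities in noncommuting unknowns, with integer coefficients, by a single nondegenerate sign pattern. The pattern is realizable over exactly those ordered division rings in which the system is solvable. We then prove that realizability over some ordered division ring is $\Pi_1$-complete, while realizability over Hilbert's ordered division ring is $\Sigma_1$-complete. The same results hold for simple $d$-polytopes with $d+4$ facets, where $d$ is part of the input.

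## Notation and Conventions

| Symbol | Meaning |
|---|---|
| $R$ | an ordered division ring |
| $R^3$ | column vectors, with scalars acting on the right |
| $[u,v,w]$ | the orientation of three vectors |
| $H$ | Hilbert's ring $\mathbb R((x))((y))$, where $xy=2yx$ |
| $\Sigma_1$, $\Pi_1$ | the computably enumerable sets, and their complements |

Completeness always refers to many-one reductions.

# Chapter 1. Introduction: Sign Tableaux, Classical and Noncommutative

## 1.1 The Goal

Building on Bartl's Farkas Lemma [Bar07], Chih [Chi13] develops affine programming over ordered division rings. His Chapter 7 uses two kinds of Tucker tableaux, one with signs as entries and one with entries in $R$. Taking signs turns the second kind into the first. Our goal is to understand the reverse passage.

- Can one recognize the sign tableaux of nondegenerate programs over ordered division rings?
- Can one do so over Hilbert's ring, the noncommutative example in [Chi13, Example 2.3.11]?
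- When do two rings have the same nondegenerate sign tableaux?

## 1.2 General Framework

The sign homomorphism $R^\times\to\{\pm\}$ is trivial on commutators, so the Dieudonné determinant [Die43] of an invertible matrix has a sign. Let $[u,v,w]$ be this sign for the matrix with columns $u,v,w\in R^3$, and let it be $0$ if the columns are dependent.

**Definition 1.2.1.** A *sign map* on a finite set $E$ is an alternating map $\chi:E^3\to\{+,-,0\}$. It is a *type* if it is nonzero on all triples of distinct elements. It is *realizable over $R$* if there are vectors $v_e\in R^3$ with $\chi(a,b,c)=[v_a,v_b,v_c]$ for all $a,b,c$.

A program in two variables gives such vectors: its homogenized constraints, its objective, and the homogenizing coordinate. We call the program *nondegenerate* if every three of them are independent, that is, if no entry of any tableau is zero. The signs of all its tableaux then carry the same information as the pair $\pm\chi$.

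**Definition 1.2.2.** Let $N\ge5$. A family $\mathcal B$ of 4-subsets of $\{1,\dots,N\}$ is *polytopal over $R$* if there is a simple polytope in $R^{N-4}$ with $N$ numbered facets such that
$$\mathcal B=\{\,\{j:\text{facet } j\text{ misses }v\}: v\text{ a vertex}\,\}.$$

Thus $\mathcal B$ is the list of feasible bases of a program with four equality constraints.

**Definition 1.2.3.** A *system* is a finite list of conditions $f=0$ or $f>0$, where each $f$ is a polynomial with integer coefficients in noncommuting unknowns. It is *strict* if it has no equations.

## 1.3 Earlier Results

A type is realizable over one ordered field if and only if it is realizable over all of them. This follows from Tarski's theorem [Tar51] and the density of $\mathbb Q$ in $\mathbb R$, and Tarski's theorem also decides realizability. Mnëv [Mnë88] and Shor [Sho91] showed that this problem is as hard as solving real polynomial inequalities.

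Kühne, Pendavingh and Yashfe [KPY23], using Macintyre's theorem on the word problem [Mac73], proved that representability of matroids over division rings is undecidable. Chen, Li and Wang [CLW26] classify the sets of characteristics that occur. These results involve no order, and they encode equations by dependences. A type has no dependent triples, and its underlying matroid is representable over $\mathbb Q$.

## 1.4 Potential Difficulty in the Noncommutative Situation

A type imposes only open conditions. Over $\mathbb R$, an equation can be replaced by an inequality with a computably small error, since an unsolvable system cannot be solved too accurately on a bounded set. No such estimate is available here. We will instead use noncommutativity itself to force the errors to be infinitesimal.

## 1.5 Summary of Results

We prove a universality theorem for types and simple polytopes, valid over all ordered division rings at once (Theorem 2.6.3). We then show that equations can be eliminated from a system if the ring is allowed to change (Theorem 3.3.1).

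This leads to the $\Pi_1$-completeness of realizability over some ordered division ring (Theorem 3.4.1). Over Hilbert's ring the problem is $\Sigma_1$-complete (Theorem 4.3.2). The first two questions therefore have negative answers. The third is answered by Theorem 3.5.1.

# Chapter 2. Strict Inequalities as Oriented Matroids

## 2.1 Introduction

We follow the plan of Mnëv and Shor: order the variables, encode arithmetic by incidences, and then remove the incidences. The quadrilaterals go back to von Staudt and are used as in Richter-Gebert [RG95]. The last step adapts a standard construction [BLVS+99, §8.6]. The normal form in Section 2.3 is designed so that factors never need to be interchanged.

## 2.2 Tools

Orientation is alternating. It is unchanged by positive rescaling of a column, or by adding a multiple of one column to another. If $u,v$ are independent, there is therefore a linear functional $\varphi_{uv}$ with
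$$[u,v,w]=\operatorname{sgn}\varphi_{uv}(w).$$
In particular, a prescribed nonzero orientation is an open and convex condition on each vector separately.

**Definition 2.2.1.** Suppose $\chi(e_1,e_2,e_3)\ne0$, and let $\sigma_1,\sigma_2,\sigma_3$ be signs. To adjoin $e=\operatorname{lex}(\sigma_1e_1,\sigma_2e_2,\sigma_3e_3)$ means to define $\chi(a,b,e)$ as the first nonzero sign among the $\sigma_i\chi(a,b,e_i)$.

Every realization extends to this new element. Take
$$v_e=\sigma_1v_{e_1}+(\sigma_2v_{e_2}+\sigma_3v_{e_3}\delta)\varepsilon,$$
choosing first $\delta>0$ and then $\varepsilon>0$ small enough.

We identify the *point* $(\xi,\eta)$ with the vector $(\xi,\eta,1)$, and order points lexicographically. The *directions* are $d_s=(1,s,0)$ and $d_\infty=(0,1,0)$. For points $P<Q$, the vector $Q-P$ is a positive multiple of the direction with slope $\operatorname{sl}(P,Q)=(\Delta\eta)(\Delta\xi)^{-1}$. A vertical segment has slope $\infty$, the greatest slope. For $P<Q<S$, column operations give
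$$
\begin{aligned}
[P,d_s,d_{s'}]&=\operatorname{sgn}(s'-s),\\
[P,Q,d_s]&=\operatorname{sgn}(s-\operatorname{sl}(P,Q)),\\
[P,Q,S]&=\operatorname{sgn}(\operatorname{sl}(Q,S)-\operatorname{sl}(P,Q)).
\end{aligned}\tag{1}
$$
Differences involving $\infty$ are read as comparisons.

**Lemma 2.2.2.** *From a type $\chi$ one can compute finitely many strict systems such that, for every $R$, the type is realizable over $R$ if and only if one of the systems is solvable in $R$.*

*Proof.* By perturbing and rescaling one vector at a time, we may assume that $v_e=\pm(\xi_e,\eta_e,1)$ with distinct $\xi_e$. There are finitely many choices for the signs and for the order of the $\xi_e$.

For each choice, (1) turns the conditions of $\chi$ into comparisons of slopes. The comparison $\operatorname{sl}(P,Q)<\operatorname{sl}(Q,S)$ holds exactly when some $m\in R$ satisfies
$$\eta_Q-\eta_P<m(\xi_Q-\xi_P),\qquad m(\xi_S-\xi_Q)<\eta_S-\eta_Q.$$
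The opposite comparison is expressed in the same way. $\square$

## 2.3 A Normal Form

**Definition 2.3.1.** A *scheme* is a list of symbols $s_0,\dots,s_m$, together with a linear order on them in which $s_0$ is least. Each symbol $s\neq s_0$ is either *free* or is defined by one *rule*,
$$s=p-q+r\qquad\text{or}\qquad s=rq^{-1}p.$$
Here $p,q,r$ are distinct symbols listed before $s$, and in a multiplicative rule none of them is $s_0$.

A *solution* is a strictly order preserving assignment of elements of $R$ to the symbols that has $s_0=0$ and satisfies the rules.

A scheme must prescribe the order of all its symbols, although we do not know how the intermediate values in a given system compare. We avoid these comparisons by storing each value as a ratio, on a scale of its own.

**Proposition 2.3.2.** *From a strict system one can compute a scheme, with at least one rule, that is solvable in exactly the same ordered division rings.*

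*Proof.* We may assume that there is at least one unknown and one inequality. Write each unknown as a difference of two new unknowns greater than $1$. Move negative terms to the other side, and add one of the unknowns to both sides. Every inequality now reads $F<G$, where $F,G$ are nonconstant polynomials with nonnegative coefficients.

Such polynomials are built from the unknowns by the operations $ab$, $a+1$ and $a+b$, and all intermediate values exceed $1$. Before forming $a+b$, we form $c=(a+1)(b+1)$ and $d=ab+1$. Then
$$a+b=c-d,\qquad 1<a+b<d<c,$$
since $d-(a+b)=(a-1)(b-1)>0$.

Say that a pair of symbols $(q,p)$ *holds* the value $q^{-1}p$. If it holds $a$ and $r$ is a later symbol, we write $ra$ for a new symbol defined by the rule $rq^{-1}p$. For each unknown, operation and inequality, we create a block of symbols starting with a new free symbol $t$:

| Step | Block, in increasing order | Pair holding the result |
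|---|---|---|
| unknown | $t<t'$, with $t'$ free | $(t,\,t')$ |
| $ab$ | $t<ta<(ta)b$ | $(t,\,(ta)b)$ |
| $a+1$ | $t<ta<ta-s_0+t$ | $(t,\,ta-s_0+t)$ |
| $a+b$ | $t<tc-td+s_0<td<tc$ | $(t,\,tc-td+s_0)$ |
| $F<G$ | $t<tF<tG$ | none |

Each symbol is listed after those used to define it. In the linear order, each block lies above all earlier blocks.

A solution of the system gives a solution of the scheme: choose each $t$ greater than all values already assigned. Conversely, take a solution of the scheme and give each unknown the value $t^{-1}t'>1$. By induction, every pair holds the value of its polynomial. The last row then gives $F<G$. $\square$

## 2.4 Schemes as Configurations

A sign map is *constructible* if it is not identically zero and has the following two properties.

1. There is a collection of subsets, called *lines*, any two sharing at most one element. A triple of distinct elements has sign $0$ exactly when it lies in a line.
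2. The elements can be listed so that each lies on at most two lines containing two or more earlier elements.

**Proposition 2.4.1.** *From a scheme with at least one rule, one can compute a constructible sign map that is realizable over $R$ if and only if the scheme is solvable in $R$. The sign map does not depend on $R$.*

*Proof.* First suppose that we have a solution. To a rule defining $s$ from $p,q,r$, attach four points:

| Rule | $P_1$ | $P_2$ | $P_3$ | $P_4$ |
|---|---|---|---|---|
| $s=p-q+r$ | $(1,p)$ | $(0,0)$ | $(1,q)$ | $(0,q-r)$ |
| $s=rq^{-1}p$ | $(p^{-1},1)$ | $(0,0)$ | $(q^{-1},1)$ | $(0,1-rq^{-1})$ |

The sides $P_1P_2,P_2P_3,P_3P_4,P_4P_1$ have slopes $p,q,r,s$. The diagonal $P_2P_4$ is vertical. The diagonal $P_1P_3$ is vertical for an additive rule and horizontal for a multiplicative rule. Segments with a common endpoint have different slopes.

The lexicographic order of these four points is determined by the scheme. Indeed, $P_2,P_4$ precede $P_1,P_3$. The comparison of $q$ with $r$ orders the first pair, and that of $p$ with $q$ orders the second.

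Number the rules, and replace the points of rule $g$ by $(g,-g^2)+P_i\varepsilon$. This preserves the six slopes. For small $\varepsilon>0$, the quadrilaterals appear from left to right in numerical order. Moreover, a segment joining quadrilaterals $g\ne g'$ has slope within $1/2$ of $-(g+g')$. In particular its slope is negative, and so is less than the value of every symbol.

Take all these points, the direction $d_\infty$, and the direction $d_s$ of every symbol. Three directions have orientation $0$. Formula (1) determines every other orientation from the scheme alone. We use these prescriptions to define $\chi$, whether or not the scheme has a solution. Every solution then realizes $\chi$.

The lines of $\chi$ are the set of all directions and, for each rule, the six triples consisting of two vertices and the direction between them. List $d_\infty$ first, and then the directions in the order in which the symbols are listed. Immediately before the direction of a defined symbol, insert its points $P_2,P_1,P_3,P_4$. These lie on $0,1,2,2$ lines through two earlier elements, respectively. The new direction lies on two such lines, and the direction of a free symbol lies on at most one. Hence $\chi$ is constructible.

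Now suppose that $\chi$ is realized. Use $d_{s_0}$, $d_\infty$ and one of the points as a basis; this basis has positive orientation. After positive rescaling, the prescribed signs force all points to have the form $(\xi,\eta,1)$, and all directions other than $d_\infty$ to have the form $(1,s,0)$. By (1), these slopes occur in the prescribed order, with $s_0=0$.

Consider a rule, and translate its point $P_2$ to the origin. Then $P_1=(\alpha,p\alpha)$ with $\alpha\neq0$. The incidences force
$$P_3=(\alpha,q\alpha),\qquad P_4=(0,(q-r)\alpha)$$
in the additive case, and
$$P_3=(q^{-1}p\alpha,p\alpha),\qquad P_4=(0,p\alpha-rq^{-1}p\alpha)$$
in the multiplicative case. The slope of $P_4P_1$ is therefore $p-q+r$ or $rq^{-1}p$, as required. $\square$

## 2.5 Removing Degeneracy

**Proposition 2.5.1.** *From a constructible sign map one can compute a type that is realizable over exactly the same ordered division rings.*

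*Proof.* We treat the original elements in reverse order, discarding lines as soon as they have fewer than three elements. When an element $p$ is reached, it lies on at most two lines. If it lies on none, leave it alone.

Otherwise, choose $a\ne p$ on the first line. Choose $c\neq p$ on the second line, or outside the first line if there is no second. Then $\chi(p,a,c)\ne0$. Successively adjoin the four elements
$$p^{\sigma\tau}=\operatorname{lex}(p,\sigma a,\tau c),\qquad \sigma,\tau\in\{\pm\},$$
and delete $p$. The new elements belong to no zero triple, since $p,a,c$ do not lie in one line. A realization of the old sign map gives one of the new sign map.

Conversely, take a realization of the new sign map. Choose $b\ne p,a$ on the first line, and $d\ne p,c$ on the second line if it exists. Then
$$\chi(a,b,p^{\sigma\tau})=\tau\chi(a,b,c)\neq0,\qquad \chi(c,d,p^{\sigma\tau})=\sigma\chi(c,d,a)\neq0.$$
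For each $\sigma$, a positive combination of the vectors of $p^{\sigma+}$ and $p^{\sigma-}$ lies in the span of $v_a,v_b$. Take a positive combination $v_p$ of the two resulting vectors. If the second line exists, the second equality lets us choose $v_p$ in the span of $v_c,v_d$ as well.

Thus $v_p$ satisfies all the old zero conditions. If $\chi(e,f,p)\ne0$, then all four new vectors have this orientation with $v_e,v_f$, and so does $v_p$. We have recovered a realization of the old sign map.

When all original elements have been treated, no lines remain. $\square$

## 2.6 Simple Polytopes and Universality

Call a quadruple $\{a,b,c,d\}$ of a type *positive* if
$$\chi(d,b,c)=\chi(a,d,c)=\chi(a,b,d)=-\chi(a,b,c).$$
This condition is symmetric in the four elements. In a realization, it says that the four vectors have a dependence with positive coefficients. The next lemma is Gale duality [Zie95, Lecture 6], with the usual proof.

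**Lemma 2.6.1.** *A family $\mathcal B$ is polytopal over $R$ if and only if both of the following hold:*

1. *Each index belongs to some, but not all, members of $\mathcal B$.*
2. *The family $\mathcal B$ is the set of positive quadruples of a type realizable over $R$.*

*Proof.* Given such a realization, consider the polytope
$$\Big\{\lambda\in R^N:\lambda\ge0,\ \sum v_j\lambda_j=0,\ \sum\lambda_j=1\Big\}.$$
The supports of its vertices are the members of $\mathcal B$. It contains a strictly positive point, so its dimension is $N-4$. Each vertex lies on exactly $N-4$ coordinate hyperplanes, and each coordinate hyperplane contains a vertex. The polytope is therefore simple and has $N$ facets.

Conversely, take a polytope with family $\mathcal B$. Its slack vectors span a subspace of $R^N$ of dimension $N-3$. This is the space of dependences of some vectors $v_1,\dots,v_N\in R^3$. The minimal supports of nonzero nonnegative dependences are the members of $\mathcal B$.

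For a quadruple in $\mathcal B$, each vector is thus a strictly negative combination of the other three, which are independent. For any other quadruple, the Farkas Lemma over $R$ [Bar07] gives a functional positive on all four vectors. Both conditions are open in each vector. We may therefore perturb the vectors, one at a time, until every three are independent. This proves (2), and (1) holds because each facet contains a vertex and misses a vertex. $\square$

**Proposition 2.6.2.** *From a type $\chi$ with at least four elements, one can compute a family $\mathcal B$ that is polytopal over exactly those $R$ over which $\chi$ is realizable.*

*Proof.* For each original element $e$, choose two other original elements $a,c$, and adjoin the four *satellites* $\operatorname{lex}(-e,\pm a,\pm c)$. Let $\mathcal B$ consist of the positive quadruples of the enlarged type.

The signs among $e$ and its satellites depend only on $\chi(e,a,c)$, so they can be computed using a basis of $\mathbb Q^3$. There the five vectors have a strictly positive dependence, while the satellites lie in an open halfspace. Consequently each satellite belongs to a member of $\mathcal B$ consisting of $e$ and three of its satellites. Condition (1) of Lemma 2.6.1 follows. If $\chi$ is realizable, then so is the enlarged type, and $\mathcal B$ is polytopal.

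Conversely, let vectors $v_j$ realize a type $\chi'$ whose positive quadruples are $\mathcal B$. For every original $e$, the vector $-v_e$ is a positive combination of three of its satellites.

Let $C$ be a set of four original elements. Choose signs $\sigma_e$, for $e\in C$, such that $C$ becomes positive when $\chi$ is reoriented by these signs. Replace each $e$ having $\sigma_e=-$ by any one of its satellites. By Definition 2.2.1, the resulting quadruple belongs to $\mathcal B$.

With three vectors fixed, the vectors completing them to a positive quadruple form an open convex cone. We can therefore replace the satellites by $-v_e$, one element $e$ at a time. It follows that the vectors $\sigma_ev_e$, for $e\in C$, form a positive quadruple.

Thus $\chi'$ and $\chi$ agree on the triples in $C$ up to a common sign. Any two triples are connected by single exchanges, so $\chi'=\pm\chi$ on the original elements. Negating one coordinate if necessary, we realize $\chi$. $\square$

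Propositions 2.3.2, 2.4.1, 2.5.1 and 2.6.2 combine to give the main result of this chapter.

**Theorem 2.6.3 (Universality).** *From a strict system $\mathcal S$ one can compute a type $\chi$ and a family $\mathcal B$ such that, for every ordered division ring $R$, the following are equivalent:*

1. *$\mathcal S$ is solvable in $R$.*
2. *$\chi$ is realizable over $R$.*
3. *$\mathcal B$ is polytopal over $R$.*

**Example 2.6.4.** The inequality $ab>ba$ produces a combinatorial type of simple polytope that exists over every noncommutative ordered division ring, and over no ordered field.

## 2.7 Conclusion

Every strict system is encoded by a single type, and by a single family. In the other direction, Lemmas 2.2.2 and 2.6.1 express either realizability problem as a finite disjunction of strict systems. We may now work with systems alone.

# Chapter 3. Programs over Arbitrary Ordered Division Rings

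## 3.1 Introduction

Here the ring is allowed to depend on the program. We use this freedom to remove equations, and then to encode a word problem.

## 3.2 Series Rings and Residue Rings

We use the Mal'cev–Neumann construction in the following form [Lam01, §§14, 18]. Let an ordered group $\Gamma$ act on an ordered division ring $K$ by order preserving automorphisms. Consider the series $\sum c_\gamma\gamma$ for which every nonempty subset of the support has a greatest element. With the rule $\gamma c=\gamma(c)\gamma$, they form a division ring $K((\Gamma))$. It is ordered by the sign of the coefficient of the greatest group element. In particular, each $\gamma>1$ exceeds every element of $K$.

**Lemma 3.2.1.** *Let $O$ be a convex unital subring of $R$. Its nonunits form a convex two-sided ideal $\mathfrak m$, and the residue ring $O/\mathfrak m$ is an ordered division ring. Moreover,*
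$$\mathfrak m=\{a\in O:|a|b<1\text{ for every positive }b\in O\}.$$

*Proof.* By convexity, a nonzero $a\in O$ is a nonunit exactly when $|a|^{-1}$ exceeds all of $O$. This gives the displayed description, and also the one with $b|a|$ in place of $|a|b$. These descriptions show that $\mathfrak m$ is convex and is closed under multiplication by $O$ on either side. Replacing $b$ by $2b$ shows closure under addition. The order therefore descends to the quotient, in which every nonzero element is invertible. $\square$

## 3.3 Removing Equations

**Theorem 3.3.1.** *Let $\mathcal S$ be the system $p_i(z)=0$, $f_j(z)>0$ in unknowns $z_1,\dots,z_n$. Let $\mathcal S'$ be the following strict system, with two additional unknowns $\alpha,\beta$:*
$$2<\alpha<\beta,\qquad \beta\alpha>\alpha^2\beta,$$
$$-\alpha<z_k<\alpha,\qquad -1<\beta p_i(z)<1,\qquad \alpha f_j(z)>1\qquad\text{for all } i,j,k.$$
*Then $\mathcal S$ is solvable in some ordered division ring if and only if $\mathcal S'$ is.*

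*Proof.* Suppose that $\mathcal S$ is solvable in $R$. Let $\Gamma=\mathbb Z[1/3]\rtimes\mathbb Z$ be the Baumslag–Solitar group, with generators $\alpha,\beta$ satisfying $\beta\alpha\beta^{-1}=\alpha^3$. Order it lexicographically, comparing the exponent of $\beta$ first, so that $1<\alpha<\beta$. Let $\Gamma$ act trivially on $R$. The given solution, together with $\alpha$ and $\beta$, solves $\mathcal S'$ in $R((\Gamma))$.

Conversely, suppose that $\mathcal S'$ is solved in $R$. We use an argument familiar from ordered groups [Fuc63]. Conjugation $\theta(a)=\beta a\beta^{-1}$ preserves the order, fixes $\beta$, and satisfies $\theta(\alpha)>\alpha^2$. By induction,
$$\alpha^{2^k}\le\theta^k(\alpha)<\theta^k(\beta)=\beta\qquad(k\ge0).$$

Let $O$ consist of the elements bounded in absolute value by some power of $\alpha$. Since $\alpha>2$, this is a convex subring, and it contains every $z_k$. The element $\beta$ exceeds all of $O$. Thus $|p_i(z)|<\beta^{-1}$ implies $p_i(z)\in\mathfrak m$. On the other hand, $\alpha f_j(z)>1$ implies that $f_j(z)$ has positive residue. The residues of the $z_k$ solve $\mathcal S$ in $O/\mathfrak m$. $\square$

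## 3.4 Undecidability

There is a finitely presented monoid whose word problem is $\Sigma_1$-complete; one applies Post's construction [Pos47] to a universal machine. Fix such a monoid $M$, with finite generating set $A$. Our use of two commuting copies of the generators follows Mihailova [Mih58]. For undecidability alone, one could instead use the finitely presented orderable group with unsolvable word problem of Bludov and Glass [BG12].

**Theorem 3.4.1.** *The set of types realizable over some ordered division ring is $\Pi_1$-complete. So is the set of families polytopal over some ordered division ring.*

*Proof.* Solvability of a system in some ordered division ring is the consistency of a finite first-order theory. By Gödel's completeness theorem, this is a $\Pi_1$ condition. Lemmas 2.2.2 and 2.6.1 therefore put both sets in $\Pi_1$.

For hardness, take words $w_1,w_2$ over $A$. By Theorems 3.3.1 and 2.6.3, it suffices to construct a system, with equations allowed, that is solvable in some ordered division ring exactly when $w_1\ne w_2$ in $M$.

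Introduce unknowns $u,k$, and unknowns $l_a,\bar l_a,r_a,\bar r_a$ for $a\in A$. Require that:

- $l_a\bar l_a=r_a\bar r_a=1$;
- every $l_a$ commutes with every $r_b$;
- $k$ commutes with all $l_a$ and $r_a$.

Define additive maps
$$\mathsf L_a(z)=k(l_az\bar l_a-z),\qquad \mathsf R_a(z)=k(r_az\bar r_a-z).$$
Our requirements imply $\mathsf L_a\mathsf R_b=\mathsf R_b\mathsf L_a$. For a word $w=a_1\cdots a_m$, put $\mathsf L_w=\mathsf L_{a_1}\circ\cdots\circ\mathsf L_{a_m}$. Complete the system with the conditions
$$
\begin{aligned}
\mathsf L_a(u)&=\mathsf R_a(u)&&\text{for }a\in A,\\
\mathsf L_w(u)&=\mathsf L_{w'}(u)&&\text{for each defining relation }w=w',\\
(\mathsf L_{w_1}(u)-\mathsf L_{w_2}(u))^2&>0.
\end{aligned}
$$

Suppose that there is a solution. Write $w\sim w'$ when $\mathsf L_w(u)=\mathsf L_{w'}(u)$. This relation is preserved by adding a letter on the left. It is also preserved by adding a letter on the right, because
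$$\mathsf L_{wa}(u)=\mathsf L_w\mathsf R_a(u)=\mathsf R_a\mathsf L_w(u).$$
Thus $\sim$ is a congruence containing the defining relations. Since $w_1\not\sim w_2$, we have $w_1\ne w_2$ in $M$.

Conversely, suppose that $w_1\ne w_2$ in $M$. Give the rational function field $K_0=\mathbb Q(X_m:m\in M)$ any field order. Order $K=K_0((h))$ by the coefficient of the lowest power of $h$. The substitutions
$$\lambda_a:X_m\mapsto X_m+hX_{am},\qquad \rho_a:X_m\mapsto X_m+hX_{ma}$$
send nonzero polynomials to units of $K_0[[h]]$. They therefore extend to $h$-adically continuous endomorphisms of $K_0[[h]]$ that fix $h$ and are the identity modulo $h$. By successive approximation, such endomorphisms are bijective. They preserve lowest terms, and so give order preserving automorphisms of $K$.

Both $\lambda_a\rho_b$ and $\rho_b\lambda_a$ send $X_m$ to
$$X_m+hX_{am}+hX_{mb}+h^2X_{amb}.$$
Hence these automorphisms define an action of $\Gamma=\Phi\times\Phi$, where $\Phi$ is the free group on $A$. Free groups are orderable [Lam01, §6], and so $\Gamma$ is orderable.

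In $K((\Gamma))$, let $l_a$ and $r_a$ be the generators of the two factors, and let $\bar l_a,\bar r_a$ be their inverses. Put $k=h^{-1}$ and $u=X_1$. Then $\mathsf L_a(X_m)=X_{am}$ and $\mathsf R_a(X_m)=X_{ma}$. In particular $\mathsf L_w(u)=X_w$, and all the conditions hold. $\square$

**Remark 3.4.2.** Every realizable type is the chirotope of a uniform oriented matroid of rank three; compare [Chi13, Example 6.2.1]. The chirotope axioms are decidable, so Theorem 3.4.1 shows that some uniform chirotope is realizable over no ordered division ring. Whenever the construction in Theorem 2.6.3 violates the axioms, we may output that chirotope instead. Our results on types therefore hold with the input restricted to uniform oriented matroids of rank three, or equivalently to simple pseudoline arrangements [BLVS+99, Chapter 6].

## 3.5 Comparing Two Rings

**Theorem 3.5.1.** *For ordered division rings $R$ and $R'$, the following are equivalent:*

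1. *Every type realizable over $R$ is realizable over $R'$.*
2. *The ordered ring $R$ embeds in the residue ring of a convex unital subring of an elementary extension of $R'$.*

*Proof.* By Theorem 2.6.3 and Lemma 2.2.2, statement (1) says that every strict system solvable in $R$ is solvable in $R'$. Any lift of a solution of a strict system from a residue ring is again a solution. Thus (2) implies (1).

Assume (1). By compactness, some elementary extension of $R'$ contains elements $c_a$, for $a\in R$, satisfying every strict integer polynomial inequality satisfied by the corresponding elements of $R$. Put
$$O=\{z:|z|<c_a\text{ for some }a>0\}.$$
The inequalities $1<c_2$, $c_a+c_b<c_{a+b+1}$ and $c_ac_b<c_{ab+1}$ show that $O$ is a convex unital subring. It contains every $c_a$, since $|c_a|<c_{|a|+1}$.

Let $z$ be one of $c_{a+b}-c_a-c_b$, $c_{ab}-c_ac_b$ or $c_1-1$. The corresponding expression vanishes in $R$, so $-1<zc_e<1$ for every $e>0$. By Lemma 3.2.1, $z\in\mathfrak m$. Hence $a\mapsto c_a+\mathfrak m$ is a unital ring homomorphism. It is injective because $R$ is a division ring, and it preserves positivity. $\square$

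## 3.6 Conclusion

No decidable condition on oriented matroids characterizes the nondegenerate programs over ordered division rings. Nonrealizability always has a finite proof, but the realizable types cannot be effectively listed.

# Chapter 4. Programs over Hilbert's Ring

## 4.1 Introduction

We now fix $H=\mathbb R((x))((y))$, with $xy=2yx$ and $\mathbb R$ central. The *leading term* $\operatorname{lt}(a)=cx^iy^j$ of a nonzero element is found by minimizing first $j$ and then $i$. The element is positive when $c>0$. Write $\nu(a)=(i,j)$.

Theorem 3.3.1 changes the ring, so it cannot be used here. Instead we use the fact that the exponents are integers.

## 4.2 Encoding the Integers

For positive $a,b\in H$, put $\langle a,b\rangle=\det(\nu(a),\nu(b))$. Since $y^jx^i=2^{-ij}x^iy^j$, we have
$$\nu(ab)=\nu(a)+\nu(b),\qquad \operatorname{lt}(ab)=2^{\langle a,b\rangle}\operatorname{lt}(ba).$$
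Recovering multiplication from such a commutator pairing is an idea of Mal'cev [Mal60]. In $H$ it can be done with strict inequalities.

**Proposition 4.2.1.** *Solvability of strict systems in $H$ is $\Sigma_1$-hard.*

*Proof.* Write $p\approx q$ for the pair of inequalities $2p<3q$ and $2q<3p$. If $p,q>0$ and $\operatorname{lt}(p)=2^k\operatorname{lt}(q)$ with $k\in\mathbb Z$, then $p\approx q$ exactly when $k=0$. For positive elements, this gives
$$
\begin{aligned}
ab\approx ba&\iff\langle a,b\rangle=0,\\
ab\approx 2ba&\iff\langle a,b\rangle=1,\\
abdc\approx bacd&\iff\langle a,b\rangle=\langle c,d\rangle.
\end{aligned}
$$

By the Davis–Putnam–Robinson–Matiyasevich theorem [Mat93], integer solvability is $\Sigma_1$-complete for finite lists of equations of the forms
$$n_i=1,\qquad n_i+n_j=n_k,\qquad n_in_j=n_k.$$
Given such a list, introduce positive unknowns $X,Y,a_i,b_i$, and require
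$$\langle X,Y\rangle=1,\qquad \langle a_i,X\rangle=\langle b_i,Y\rangle=0,\qquad \langle a_i,Y\rangle=\langle X,b_i\rangle.$$
The first condition makes $\nu(X),\nu(Y)$ a basis of $\mathbb Z^2$. The others say that $\nu(a_i)=n_i\nu(X)$ and $\nu(b_i)=n_i\nu(Y)$ for an integer $n_i$. The three forms of equation are now expressed by
$$\langle a_i,Y\rangle=1,\qquad \langle a_ia_j,Y\rangle=\langle a_k,Y\rangle,\qquad \langle a_i,b_j\rangle=\langle a_k,Y\rangle.$$
A solution in $H$ therefore gives an integer solution. Conversely, an integer solution gives the solution $X=x$, $Y=y$, $a_i=x^{n_i}$, $b_i=y^{n_i}$. $\square$

## 4.3 Finite Solutions

Finite sums of monomials are not dense in $H$. For example, none is within $y$ of $(1-x)^{-1}$. They nevertheless suffice to solve strict systems.

**Proposition 4.3.1.** *A strict system solvable in $H$ has a solution consisting of finite sums $\sum c_{ij}x^iy^j$.*

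*Proof.* Let $z=(z_1,\dots,z_n)$ satisfy $f_j(z)>0$ for all $j$. Truncations in $y$ converge in the order topology. By continuity, we may assume that each $z_k$ involves only finitely many powers of $y$. The same is then true of each $f_j(z)$, and the exponents of $x$ in all these elements are bounded below.

Give $x^iy^m$ the weight $i+Wm$. For a sufficiently large positive integer $W$, the leading term of each $f_j(z)$ is its unique term of least weight.

Now delete from each $z_k$ all terms of weight above a bound $B$, obtaining a finite sum $z_k'$. Weights add under multiplication and are bounded below in each $z_k$. For large $B$, the element $f_j(z')$ therefore has the same unique term of least weight as $f_j(z)$. Its coefficient is positive.

Finally, consider the substitution
$$\psi(x)=y,\qquad \psi(y)=x^{-1}y^W.$$
We have $\psi(x)\psi(y)=2\psi(y)\psi(x)$, so $\psi$ defines an $\mathbb R$-algebra endomorphism of the ring of finite sums. It sends a monomial of weight $w$ to a positive multiple of a monomial with $y$-exponent $w$. Thus $f_j(\psi(z'))=\psi(f_j(z'))$ has positive leading coefficient, and $\psi(z')$ is the required solution. $\square$

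**Theorem 4.3.2.** *The set of types realizable over $H$ is $\Sigma_1$-complete. So is the set of families polytopal over $H$.*

*Proof.* Hardness follows from Proposition 4.2.1 and Theorem 2.6.3.

Fix a strict system and a bound on the absolute values of the exponents. The existence of a solution in finite sums within that bound is a first-order statement about finitely many real coefficients. Tarski's theorem decides it. By Proposition 4.3.1, trying all bounds enumerates exactly the strict systems solvable in $H$. Lemmas 2.2.2 and 2.6.1 now put both sets in $\Sigma_1$. $\square$

## 4.4 Conclusion

Over Hilbert's ring, the situation of Chapter 3 is reversed. The realizable types can be effectively listed, while the nonrealizable types cannot.

# Chapter 5. Future Direction

We have not proved undecidability over every individual noncommutative ordered division ring. Is there one whose realizable types form a decidable set? By Chapter 2, this is the same as asking for one in which solvability of strict systems is decidable.

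Our types come from programs in two variables, but the dimension of our simple polytopes is unbounded. It remains to determine whether polytopality over ordered division rings is undecidable for simple polytopes of some fixed dimension.
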